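\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[On the Divergence of Small-Cost Expansions]{On the Convergence and Divergence of Small-Cost Expansions for Optimal Trading with a Lagged Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an asset that is held long or short, with a fee $c$ for each reversal and expected return $\rho_0X_t+\rho_1X_{t-1}$, where the signals $X_t$ are independent standard Gaussians and $\rho_0,\rho_1>0$. Ma and Smith expanded the optimal no-trade boundary to first order in $c$. We ask how far this expansion can be taken. It exists to every order. If $\rho_1<\rho_0$, it converges for small $c$, as does its analogue for any invertible moving average of finite order. If $\rho_1>\rho_0$, the series for the width of the no-trade zone diverges for every $c>0$: its $n$th coefficient has size $(\rho_1/\rho_0)^{n^2/4+o(n^2)}$ for infinitely many $n$, and the exponent is exact. In that case, for all small $c>0$, the boundary is infinitely differentiable but not real analytic. If moreover $\rho_1>2\rho_0$, its nonanalytic points form a Cantor set, whose dimension tends to $\log 2/\log(\rho_1/\rho_0)$ as $c\to0$.
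\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Expansions for small transaction costs}
This paper takes up a problem studied by Ma and Smith \cite{MS}. A manager trades on a Gaussian signal whose current value has weight $\rho_0>0$ and whose previous value has weight $\rho_1>0$, and pays $c$ to reverse the position. The optimal policy is a no-trade zone. Having no closed form for its boundary, Ma and Smith computed the first-order term in $c$. The natural way to improve their approximation is to add more terms. We show when this succeeds:
\begin{enumerate}
\item[(i)] If $\rho_1<\rho_0$, the full series converges uniformly to the optimal boundary for $c<(\rho_0-\rho_1)/4$. Convergence for small $c$ also holds with any finite number of lags whose weights define an invertible moving average (Theorem \ref{thm conv}).
\item[(ii)] If $\rho_1>\rho_0$, the series $\sum w_nc^n$ for the half-width of the zone satisfies
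\[
\limsup_{n\to\infty}\frac{\log|w_n|}{n^2}=\frac14\log\frac{\rho_1}{\rho_0},
\]
and there is no $c>0$ for which the series for the boundary converges uniformly near the origin (Theorem \ref{thm div}). No other polynomials in $c$ approximate the half-width at a geometric rate on an interval $[0,c_0]$ either (Corollary \ref{cor poly}).
\item[(iii)] If $\rho_1>\rho_0$ and $c>0$ is small, the boundary is smooth but not real analytic. If also $\rho_1>2\rho_0$, analyticity fails exactly on a Cantor set (Theorem \ref{thm cantor}).
\end{enumerate}
The case $\rho_1>\rho_0$ describes a signal whose effect peaks after a delay. It is not regarded as the typical case in \cite{MS}, but it is part of the numerical study there, and it gives the largest reported net gains over the one-period policy.

We recall some earlier work. Leading-order corrections for small proportional costs are well understood in diffusion models, see \cite{JS}, \cite{ST}. Gerhold, Muhle-Karbe and Schachermayer \cite{GMS} obtained fractional Taylor expansions of all orders for the no-trade region of the growth-optimal portfolio. For a Markov predictor and a position limit, de Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} derived an equation for the optimal threshold and its first asymptotic terms. Proposition \ref{prop dp} below is a version of their recursion, and we claim no novelty for it. Christensen and Fischer \cite{CF} showed that value functions in discrete-time optimal stopping can be nondifferentiable when the increments have atoms. We know of no earlier proof that a small-cost expansion of a no-trade zone diverges, or that a no-trade boundary has a Cantor set of nonanalytic points.

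The closest mathematical precedents come from functional differential equations. Mallet-Paret and Nussbaum \cite{MN1} considered equations with one prescribed analytic time shift. They proved analyticity at contracting fixed points of the shift. For scalar linear equations, they showed that analyticity at an expanding fixed point requires a certain limit to vanish. They found Cantor sets of nonanalyticity in \cite{MN2}. The linear equations behind the Fabius function \cite{Fab} and its relatives \cite{BK} show a similar change when a dilation factor exceeds $2$. We take from these works the idea that singularities arise at expanding points and propagate along the shift. Our equation is nonlinear and has two shifts, both of which depend on the unknown solution. The main work is to exclude cancellation, and to do so for every ratio $\rho_1/\rho_0>1$.

\subsection{The model}
Let $X_t$ be independent standard Gaussian signals. Given the signals up to time $t$, the expected return of the asset is
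\begin{equation}\label{eq model}
Z_t=\rho_0X_t+\rho_1X_{t-1}+\dots+\rho_{k-1}X_{t-k+1},\qquad \rho_0>0.
\end{equation}
The manager sees $X_t$, chooses a position $q_t\in\{-1,1\}$, earns $q_tZ_t$, and pays $c$ if $q_t\ne q_{t-1}$. This is the convention under which the policies of \cite{MS} are derived. We put
\[
a=\frac{c}{2\rho_0},\qquad \kappa=\frac{\rho_1}{\rho_0}.
\]
Proposition \ref{prop dp} and Theorem \ref{thm conv} allow any $k\ge2$. All other results assume $k=2$ and $\rho_1>0$.

\subsection{Goal}
For $k=2$, write $x_0$ and $x_1$ for the current and previous signals. The optimal no-trade zone has the form
\[
G(x_0,c)\le x_1<G(x_0,c)+c/\rho_1 .
\]
It meets the axis $x_1=0$ in an interval with endpoints $\pm w(c)$, and we call $w(c)$ the \emph{half-width}. Our goal is to understand the expansions
\begin{equation}\label{eq series}
G(x,c)\sim\sum_{n\ge0}G_n(x)c^n,\qquad w(c)\sim\sum_{n\ge1}w_nc^n,
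\end{equation}
and the regularity of $G(\cdot,c)$ at a fixed small cost.

\subsection{Outline}
Section \ref{sec prelim} reduces the control problem to one functional equation. Section \ref{sec main} constructs the expansions, states the main theorems and gives the shorter proofs. Section \ref{sec concl} lists what remains open. The growth of the coefficients is established in Appendix \ref{app div}, and the existence of a nonanalytic point in Appendix \ref{app sing}.

\section{Preliminaries}\label{sec prelim}

We write $X$ for a standard Gaussian variable, $f$ for its density, $f_0=f(0)$, and $\Psi(z)=\int_0^zf$. Both $f$ and $\Psi$ are entire. We let $\clip_a(z)=\max(-a,\min(a,z))$.

\subsection{Markov Decision Process}
\begin{definition}[Policy and reward]
A policy is a sequence $q_t\in\{-1,1\}$ adapted to $\mathcal F_t=\sigma(X_s:s\le t)$. Its average reward is
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\Big[q_tZ_t-\frac c2|q_t-q_{t-1}|\Big].
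\]
\end{definition}

\begin{definition}[Reduced Bellman operator]
For $x=(x_0,\dots,x_{k-2})\in\R^{k-1}$, let $\ell(x)=\rho_0^{-1}\sum_{j=1}^{k-1}\rho_jx_{j-1}$, and let $x'$ be $x$ without its last coordinate. For a Borel function $\phi$ on $\R^{k-1}$, set
\[
\B\phi(x)=\E\clip_a\big(X+\ell(x)+\phi(X,x')\big).
\]
\end{definition}
Since $\clip_a(z)=\frac12\int_{-a}^a\sgn(z+t)\,dt$, we also have
\begin{equation}\label{eq sign}
\B\phi(x)=\frac12\int_{-a}^a\E\sgn\big(X+\ell(x)+\phi(X,x')+t\big)\,dt .
\end{equation}

\subsection{Dynamic programming solution}
\begin{proposition}\label{prop dp}
The operator $\B$ has a unique fixed point $D$. It satisfies $|D|\le a$, and $\B^j0\to D$ uniformly. Let $W_t=Z_t/\rho_0+D(X_t,\dots,X_{t-k+2})$. The policy that takes $q_t=1$ exactly when $W_t+aq_{t-1}\ge0$ is optimal.
\end{proposition}
\begin{proof}
Every function in the range of $\B$ is bounded by $a$. For two such functions, the clipped values agree whenever $|X+\ell(x)|\ge2a$. Hence $\B$ is a contraction on functions bounded by $a$, with factor $P(|X|<2a)<1$.

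For $q=\pm1$ we have
\begin{equation}\label{eq max}
\max_{\tilde q=\pm1}\big(\tilde qW-a|\tilde q-q|\big)=q\clip_a(W)+(|W|-a)_+,
\end{equation}
and $\tilde q=1$ attains the maximum exactly when $W+aq\ge0$. The fixed point equation says that $Z_t/\rho_0=W_t-\E[\clip_a(W_{t+1})\mid\mathcal F_t]$. So the expected reward of any policy in period $t$, divided by $\rho_0$, is at most
\[
\E(|W_t|-a)_++\E[q_{t-1}\clip_a(W_t)]-\E[q_t\clip_a(W_{t+1})],
\]
with equality for the stated policy. The last two terms are bounded and telescope.
\end{proof}

Now let $k=2$, so that $\ell(x)=\kappa x$. The boundary is
\begin{equation}\label{eq G}
G(x,c)=-\frac{x+a+D(x)}{\kappa}.
\end{equation}
This is the function $G(x,1)$ of \cite{MS}. Indeed, if $h$ is a bias function for their Bellman equation, then \eqref{eq max} shows that $\frac1{2\rho_0}\E[h(X,x,1)-h(X,x,-1)]$ is a fixed point of $\B$.

If $\phi$ is odd, continuous and nondecreasing, then \eqref{eq sign} becomes
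\begin{equation}\label{eq B2}
\B\phi(x)=\int_{-a}^a\Psi\big((\mathrm{id}+\phi)^{-1}(\kappa x+t)\big)\,dt .
\end{equation}
Thus $\B\phi$ has the same three properties, and so does $D$. We set
\[
u=\mathrm{id}+D,\qquad v=u^{-1},\qquad F=\Psi\circ v .
\]
The equation for $D$ and its derivative read
\begin{align}
D(x)&=\int_{-a}^aF(\kappa x+t)\,dt,\label{eq int}\\
D'(x)&=\kappa\big(F(\kappa x+a)-F(\kappa x-a)\big).\label{eq diff}
\end{align}
As $u'\ge1$, induction in \eqref{eq diff} shows that $D$ and $F$ are $C^\infty$ with each derivative bounded. Moreover $0\le F'\le f_0<\frac12$ and $w=v(a)$, so
\begin{equation}\label{eq w}
0\le D'\le\kappa a,\qquad D'(0)=2\kappa\Psi(w).
\end{equation}

\section{Higher-order approximation with small transaction costs}\label{sec main}

\subsection{Expansion to all orders}
The terms of the expansion are indexed by rooted trees with ordered children. We write $|T|$ for the number of vertices of a tree $T$, and $|\nu|$ for the depth of a vertex $\nu$, the root having depth $1$. Let $U$ be uniform on $[-1,1]$. Define entire functions $F_T(s,b)$ and $D_T(x,b)$ recursively. For the one-vertex tree, $F_T=\Psi(s)$. If the root of $T$ carries the subtrees $T_1,\dots,T_m$, then
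\begin{equation}\label{eq FT}
F_T(s,b)=\frac{(-1)^m}{m!}\,\partial_s^{m-1}\Big(f(s)\prod_{i=1}^mD_{T_i}(s,b)\Big).
\end{equation}
For every tree,
\begin{equation}\label{eq DT}
D_T(x,b)=\E F_T(\kappa x+bU,b).
\end{equation}
These functions are odd in the first variable and even in $b$, and each of their derivatives is bounded on $\R^2$. We use $[\,\cdot\,]$ to extract Taylor coefficients at the origin.

\begin{proposition}\label{prop exp}
Let $\kappa>0$. As $a\downarrow0$, there are asymptotic expansions $D\sim\sum_{n\ge1}g_na^n$ and $F\sim\sum_{n\ge0}\psi_na^n$, valid uniformly on $\R$ together with each derivative. Here $\psi_0=\Psi$ and
\begin{equation}\label{eq gN}
g_N=\sum_{n+2j=N}2^n\sum_{|T|=n}[b^{2j}]D_T,\qquad
\psi_N=\sum_{n+2j=N}2^n\sum_{|T|=n+1}[b^{2j}]F_T .
\end{equation}
\end{proposition}
\begin{proof}
In this proof $O(a^N)$ refers to the supremum norm of each fixed derivative. We first show that $D=O(a)$. We already have this for $D$ and $D'$. For $m\ge2$, $F^{(m)}$ equals $-f(v)D^{(m)}(v)u'(v)^{-m-1}$ plus a polynomial in $1/u'(v)$, in derivatives of $\Psi$ at $v$, and in the $D^{(i)}(v)$ with $i<m$. Induction and \eqref{eq int} give $\|D^{(m)}\|_\infty\le2a\kappa^m(\|D^{(m)}\|_\infty+C_m)$ for small $a$, which proves the claim.

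Next we use Lagrange's inversion formula with a remainder. For $0\le\theta\le1$, let $v_\theta=(\mathrm{id}+\theta D)^{-1}$. From $\partial_\theta v_\theta=-D(v_\theta)\partial_sv_\theta$ we obtain inductively
\[
\partial_\theta^m\Psi(v_\theta)=(-1)^m\partial_s^{m-1}\big(D(v_\theta)^m\,\partial_s\Psi(v_\theta)\big)=O(a^m).
\]
Taylor's formula in $\theta$ yields
\[
F=\Psi+\sum_{m=1}^N\frac{(-1)^m}{m!}\partial_s^{m-1}(fD^m)+O(a^{N+1}).
\]
Suppose that $D=\sum_{|T|\le N}(2a)^{|T|}D_T(\cdot,a)+O(a^{N+1})$, as is true for $N=0$. The last display gives
\[
F=\sum_{|T|\le N+1}(2a)^{|T|-1}F_T(\cdot,a)+O(a^{N+1}),
\]
and \eqref{eq int} gives the formula for $D$ with $N+1$ in place of $N$. Expanding each term in $b$ finishes the proof.
\end{proof}

By \eqref{eq G} and \eqref{eq w}, both expansions in \eqref{eq series} exist, and $G_n=-\kappa^{-1}(2\rho_0)^{-n}g_n$ for $n\ge2$. The first terms are $g_1=2\Psi(\kappa x)$ and $g_2=-4f(\kappa x)\Psi(\kappa^2x)$. In particular $G_1=-(\frac12+\Psi(\kappa x))/\rho_1$, which is the first-order term of \cite{MS} after simplification.

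\subsection{Convergence}
\begin{theorem}\label{thm conv}
Let $k\ge2$, and suppose that $\rho_0+\rho_1z+\dots+\rho_{k-1}z^{k-1}$ has no zero with $|z|\le1$. Then there is $a_0>0$ such that, for $0\le a<a_0$, the function $D$ is real analytic and
\[
D=\sum_{n\ge1}g_na^n,\qquad \|g_n\|_\infty\le a_0^{-n},
\]
with coefficients $g_n$ independent of $a$. For $k=2$ and $0<\rho_1<\rho_0$ one may take $a_0=(1-\kappa)/8$, so the series for $G$ converges uniformly to $G$ when $c<(\rho_0-\rho_1)/4$.
\end{theorem}
By the Enestr\"om--Kakeya theorem, the hypothesis holds for every strictly decaying profile $\rho_0>\rho_1>\dots>\rho_{k-1}>0$.
\begin{proof}
Let $Mx=(-\ell(x),x')$ and $e=(1,0,\dots,0)$. The nonzero eigenvalues of $M$ are the reciprocals of the zeros of the polynomial. Hence there is a norm on $\R^{k-1}$ with $\|M\|<1$ and $\|e\|=1$. Put
\[
\varepsilon=\tfrac12(1-\|M\|),\qquad \Omega=\{x\in\C^{k-1}:\|\im x\|<1\}.
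\]
For $x\in\Omega$ and $|z|\le\varepsilon$ we have $Mx+ze\in\Omega$. Since $\Psi$ is bounded on horizontal strips, there is also $B\ge1$ with $|\Psi(\ell(x)-z)|\le B$ for all such $x,z$. Let $a_0=\varepsilon/(4B)$.

We claim that each iterate $\B^j0$, as a function of $(x,a)$, extends holomorphically to $\Omega\times\{|a|<a_0\}$ with modulus at most $\varepsilon/2$. Suppose that an iterate $\phi$ has this property. For $-1\le t\le1$, Rouch\'e's theorem shows that
\[
z+ta+\phi(Mx+ze,a)=0
\]
has exactly one root $z(x,a,t)$ in $|z|<\varepsilon$. It is holomorphic in $(x,a)$ and continuous in $t$. For real $x$ and $0\le a<a_0$, the left side changes sign on $\R$, and every real root has $|z|\le2a<\varepsilon$. So $z(x,a,t)$ is the only real root. Substituting $X=z-\ell(x)$ in \eqref{eq sign}, we find
\[
\B\phi(x)=a\int_{-1}^1\Psi\big(\ell(x)-z(x,a,t)\big)\,dt .
\]
The right side is holomorphic and bounded by $2Ba_0=\varepsilon/2$, which proves the claim. By Montel's theorem $D$ has such an extension too, and Cauchy's estimates give the series.

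For $k=2$ we have $\|M\|=\kappa$ and $|\im(\kappa x-z)|<1$. On this strip $|\Psi|\le\frac12+f_0\int_0^1e^{y^2/2}dy<1$, so $B=1$ is allowed.
\end{proof}

\subsection{Divergence}
The following picture motivates the next theorem. When today's signal is $x$, the manager will be close to indifferent tomorrow if the next signal is close to $-\kappa x$. Each further period of look-ahead therefore costs one power of $a$ and dilates the argument by $\kappa$. A term that spends $n$ powers of $a$ on look-ahead and $l$ powers on the averaging in \eqref{eq DT} has size about $\kappa^{nl}$. For $n+l=N$ this can reach $\kappa^{N^2/4}$. The largest terms alternate in sign, and Appendix \ref{app div} shows that they cannot cancel at two consecutive orders.

\begin{theorem}\label{thm div}
Let $k=2$ and $\kappa=\rho_1/\rho_0>1$. Then
\begin{equation}\label{eq slope}
\max\big(|G_n'(0)|,|G_{n+1}'(0)|\big)=\kappa^{n^2/4+O(n\log n)}
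\end{equation}
as $n\to\infty$. Furthermore, for every $\varepsilon>0$,
\begin{equation}\label{eq limsup}
\limsup_{n\to\infty}\frac1{n^2}\log\sup_{|x|\le\varepsilon}|G_n(x)|\ \ge\ \limsup_{n\to\infty}\frac{\log|w_n|}{n^2}\ =\ \frac{\log\kappa}4 .
\end{equation}
\end{theorem}

Thus $w_n$ is not bounded by $C^n(n!)^s$ for any $C$ and $s$, and even the Borel transform of the series has radius of convergence zero. The obstruction is not specific to Taylor polynomials.

\begin{corollary}\label{cor poly}
Let $k=2$, $\kappa>1$, $c_0>0$ and $\gamma>4/\log\kappa$. There are no polynomials $P_m$ of degree at most $m$ such that
\[
\sup_{0\le c\le c_0}|w(c)-P_m(c)|=O\big(e^{-\gamma(\log m)^2}\big)\qquad(m\to\infty).
\]
\end{corollary}
\begin{proof}
Suppose there were, and write $w=P_1+\sum_{m\ge2}(P_m-P_{m-1})$. Markov's inequality gives $\|P^{(n)}\|_\infty\le(2m^2/c_0)^n\|P\|_\infty$ on $[0,c_0]$ when $\deg P\le m$. So $w$ is smooth on $[0,c_0]$, and
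\[
n!\,|w_n|\le C^n\sum_{m\ge1}m^{2n}e^{-\gamma(\log m)^2}\le C^ne^{(n+1)^2/\gamma}\sum_{m\ge1}m^{-2}.
\]
Since $1/\gamma<\frac14\log\kappa$, this contradicts \eqref{eq limsup}.
\end{proof}

\begin{remark}
Exchanging $\rho_0$ and $\rho_1$ does not change the law of the process $(Z_t)$. Convergence therefore cannot be decided from the law of the forecasts. It depends on what the manager knows about the next forecast.
\end{remark}

\subsection{Singularities of the boundary}
Let $\Sigma$ be the set of $x\in\R$ at which the smooth function $G(\cdot,c)$, or equivalently $D$, is not real analytic.

\begin{theorem}\label{thm cantor}
Let $k=2$ and $\rho_1>\rho_0$. For all sufficiently small $c>0$, the set $\Sigma$ is nonempty, compact and symmetric about $0$, and
\[
\max\Sigma=\frac{c}{2(\rho_1-\rho_0)}+O(c^2).
\]
If $\rho_1>2\rho_0$, then for all sufficiently small $c>0$ it is a Cantor set of Hausdorff dimension
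\[
\dim_H\Sigma=\frac{\log2}{\log(\rho_1/\rho_0)}+O(c).
\]
\end{theorem}
\begin{proof}
The set $\Sigma$ is closed and symmetric. Proposition \ref{prop sing} shows that it is nonempty and contained in $\{|x|\le7a/(\kappa-1)\}$.

The function $F$ is analytic at $s$ if and only if $v(s)\notin\Sigma$. Put $\sigma_\pm(y)=(u(y)\pm a)/\kappa$. The two terms on the right of \eqref{eq diff} fail to be analytic exactly on $\sigma_-(\Sigma)$ and on $\sigma_+(\Sigma)$. With $\triangle$ denoting symmetric difference, it follows that
\begin{equation}\label{eq ifs}
\sigma_-(\Sigma)\,\triangle\,\sigma_+(\Sigma)\ \subset\ \Sigma\ \subset\ \sigma_-(\Sigma)\cup\sigma_+(\Sigma).
\end{equation}
Let $x^*=\max\Sigma$. The largest point of the union is $\sigma_+(x^*)$, and it does not lie in $\sigma_-(\Sigma)$. Hence $x^*=\sigma_+(x^*)$, that is, $(\kappa-1)x^*=a+D(x^*)$. By \eqref{eq w} we have $D(x^*)=O(a^2)$, which gives the first formula.

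If $\kappa>2$ and $a$ is small, then $u(x^*)=a/(\kappa-1)+O(a^2)<a$. So $\sigma_+$ maps $[-x^*,x^*]$ into $(0,x^*]$, and $\sigma_-$ maps it into $[-x^*,0)$. By \eqref{eq ifs}, $\Sigma$ is the disjoint union of $\sigma_-(\Sigma)$ and $\sigma_+(\Sigma)$. By \eqref{eq w},
\[
\kappa^{-1}\le\sigma_\pm'\le\kappa^{-1}+a<1 .
\]
Thus $\Sigma$ is the attractor of two injective contractions with disjoint images, which is a Cantor set. When their derivatives lie between $r_1$ and $r_2$, its dimension lies between $\log2/\log(1/r_1)$ and $\log2/\log(1/r_2)$, see \cite[Propositions 9.6 and 9.7]{Fal}. This gives the second formula.
\end{proof}

\section{Conclusion}\label{sec concl}
When the signal strictly decays and the cost is small, the first-order policy of \cite{MS} can be refined to any accuracy by adding terms. When the lagged signal is the stronger of the two, every truncation is still asymptotically correct as $c\to0$, but the truncations do not converge uniformly at any fixed positive cost. We leave three questions open.

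\smallskip
1. \emph{Equal weights and longer lifespans.} Our convergence and divergence theorems do not cover $\rho_1=\rho_0$. For $k\ge3$ we have shown only that invertibility is sufficient for convergence.

2. \emph{The singular set.} Theorem \ref{thm cantor} requires $c$ to be small, with no explicit bound. For $\rho_0<\rho_1\le2\rho_0$ it does not decide whether $\Sigma$ is an interval.

3. \emph{The optimal reward.} Our lower bounds concern the policy. We have not determined whether the series for the optimal average reward also diverges when $\rho_1>\rho_0$.

\appendix

\section{Divergence analysis}\label{app div}
In this appendix we prove Theorem \ref{thm div}. In both appendices $\kappa>1$, constants may depend on $\kappa$, and $\Pi_n$ is the path with $n$ vertices, rooted at an end. We put
\[
\tau_n=\sum_{i=1}^n\kappa^{2i},\qquad \beta_i=\frac{\kappa^i-1}{\kappa-1},\qquad A=\frac1{1-\kappa^{-2}},\qquad K=\frac{A}{(\kappa-1)^2}.
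\]
If the vertices of a tree are listed by depth, the $i$th has depth at most $i$. Hence
\begin{equation}\label{eq depth}
\sum_{\nu\in T}\kappa^{2|\nu|}\le\tau_n\le A\kappa^{2n}\qquad\text{when }|T|\le n,
\end{equation}
and the first inequality is strict unless $T=\Pi_n$. Let $d(T)=|T|-\max_\nu|\nu|$ be the number of vertices off a longest branch.

\begin{lemma}\label{lem major}
Let $y_i=\kappa^ix+\beta_ib$. For every tree $T$ and all $p,l\ge0$,
\[
\big|[x^{p+1}b^l]D_T\big|\le(p+l+1)^{d(T)}(\kappa f_0)^{|T|}\,[x^pb^l]\exp\Big(\frac12\sum_{\nu\in T}y_{|\nu|}^2\Big).
\]
\end{lemma}
\begin{proof}
Fix $J=p+l$. Write $\phi\ll\chi$ if each coefficient of $\phi$ of total degree at most $J$ is bounded in modulus by the corresponding coefficient of $\chi$. This relation is preserved by products. We have $f(s)\ll f_0e^{s^2/2}$ and $\Psi(s)/s\ll f_0e^{s^2/2}$. We need two more rules.

First, if $\phi(s,b)\ll\chi$, then
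\[
\frac1{m!\,s}\,\partial_s^{m-1}(s^m\phi)\ll(J+1)^{m-1}\chi,
\]
because the coefficient of $s^r$ is multiplied by $\prod_{i=2}^m(1+r/i)$.

Second, if $\phi$ is odd in $s$ and $\phi/s\ll\chi$, then
\[
x^{-1}\E\phi(\kappa x+bU,b)\ll\kappa\,\chi(\kappa x+b,b).
\]
Indeed, for even $r$,
\[
\frac{\E(\kappa x+bU)^{r+1}}{x}=\kappa\sum_{\substack{0\le i\le r\\ i\text{ even}}}\frac{r+1}{(r+1-i)(i+1)}\binom ri(\kappa x)^{r-i}b^i ,
\]
and the fraction in the sum is at most $1$.

The substitution of $\kappa x+b$ for $x$ turns $y_i$ into $y_{i+1}$ for every $i\ge0$. If the root of $T$ carries $T_1,\dots,T_m$, then $m-1+\sum_id(T_i)\le d(T)$. The lemma follows by induction from \eqref{eq FT} and \eqref{eq DT}.
\end{proof}

Since $\beta_i\le\kappa^i/(\kappa-1)$, \eqref{eq depth} bounds the last coefficient in the lemma by $(C\kappa^{|T|})^{p+l}$. There are at most $4^n$ trees with $n$ vertices, and $(p+N)^N\le N^Ne^p$. For $n+2j=N$ we deduce
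\begin{equation}\label{eq crude}
2^n\sum_{|T|=n}\big|[x^{p+1}b^{2j}]D_T\big|\le(CN)^N\kappa^{2jn}(C\kappa^N)^p,\qquad 2jn\le\frac{N^2}4 .
\end{equation}
By \eqref{eq gN},
\[
g_N'(0)=\sum_jr_{N,j},\qquad r_{N,j}=2^n\sum_{|T|=n}[xb^{2j}]D_T,\qquad n=N-2j .
\]
The next lemma evaluates the central terms of this sum.

\begin{lemma}\label{lem central}
There is a positive sequence $\mu_j$ with $\mu_{j+1}/\mu_j\to1$ such that, as $N\to\infty$, uniformly for $N/8\le j\le3N/8$,
\[
r_{N,j}=(-1)^{N-1+j}(1+o(1))\,\mu_jB_{N,j},\qquad B_{N,j}=\frac{(2\kappa f_0)^n}{j!}\Big(\frac{K\kappa^{2n}}2\Big)^j .
\]
\end{lemma}
\begin{proof}
We begin with the path. Let $U_1,U_2,\dots$ be independent copies of $U$, and let $t$ be an independent uniform variable on $[0,1]$. Set $x_0=x$ and $x_i=\kappa x_{i-1}+bU_i$. Since $\Psi(z)=z\,\E f(tz)$,
\[
D_{\Pi_n}=(-1)^{n-1}\E\Big[\Psi(x_n)\prod_{i=1}^{n-1}f(x_i)\Big]=(-1)^{n-1}f_0^n\,\E\big[x_ne^{-Q/2}\big],
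\]
where $Q=\sum_{i=1}^{n-1}x_i^2+t^2x_n^2$ is a quadratic form in $(x,b)$. Therefore
\[
[xb^{2j}]D_{\Pi_n}=\frac{(-1)^{n-1+j}f_0^n}{2^jj!}\,\E\,\partial_x(x_nQ^j)\Big|_{x=0,\,b=1}.
\]
Let $Y=\sum_{i\ge1}\kappa^{-i}U_i$ and $H=A-1+t^2$. At $(x,b)=(0,1)$ we have $x_i=\kappa^iY+O(1)$ and $\partial_xx_i=\kappa^i$. Hence
\[
\kappa^{-2n}Q=HY^2+O(\kappa^{-n}),\qquad \kappa^{-2n}\partial_xQ=2HY+O(\kappa^{-n}),
\]
with deterministic error bounds. The variable $\zeta=HY^2/K$ lies in $[0,1]$ and has essential supremum $1$. As $j=O(n)$, we obtain
\begin{equation}\label{eq path}
2^n[xb^{2j}]D_{\Pi_n}=(-1)^{n-1+j}B_{N,j}\big(\mu_j+O(j^2\kappa^{-n})\big),\qquad \mu_j=(2j+1)\E\zeta^j .
\end{equation}
The ratio $\E\zeta^{j+1}/\E\zeta^j$ increases with $j$, and its limit is $\lim(\E\zeta^j)^{1/j}=1$. So $\mu_{j+1}/\mu_j\to1$, and in particular $\mu_j=e^{o(j)}$.

Now let $T$ have $n$ vertices, with $d=d(T)\ge1$ and maximal depth $h=n-d$. We have $\beta_{i+1}\ge\kappa\beta_i$, so $\sum_{i\le h}\beta_i^2=A'\beta_h^2$ for some $A'\le A$. Since $\tau_d>d$,
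\[
\frac{\sum_{\nu\in T}\beta_{|\nu|}^2}{\sum_{i\le n}\beta_i^2}\le\frac{A'+d}{A'+\tau_d}\le\frac{A+d}{A+\tau_d}.
\]
The last fraction is less than $1$ for each $d\ge1$ and decays geometrically. It is therefore at most $\theta^d$ for some $\theta=\theta(\kappa)<1$. Also $\sum_{i\le n}\beta_i^2\le K\kappa^{2n}$. Lemma \ref{lem major} now gives
\[
2^n\big|[xb^{2j}]D_T\big|\le(N\theta^j)^dB_{N,j}.
\]
There are at most $(2n)^d$ such trees, because each arises from a path by attaching $d$ leaves in turn. All trees other than the path thus contribute at most
\[
B_{N,j}\sum_{d\ge1}(2N^2\theta^j)^d .
\]
This quantity and the error in \eqref{eq path} are both exponentially small in $N$ relative to $\mu_jB_{N,j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm div}]
Write $t_j=\mu_jB_{N,j}$ and $C_1=K/(8\kappa^2f_0^2)$. Then
\[
\frac{t_{j+1}}{t_j}=\frac{C_1}{j+1}\,\frac{\mu_{j+1}}{\mu_j}\,\kappa^{2N-8j-4}.
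\]
Define an integer $j_N$ and a number $z_N\in[1,\kappa^8)$ by
\[
\frac{4C_1}N\kappa^{2N}=z_N\kappa^{8j_N}.
\]
Then $j_N=N/4+O(\log N)$ and $t_{j_N}=\kappa^{N^2/4+O(N\log N)}$.

At $j=j_N+i$, the ratio $t_{j+1}/t_j$ equals $z_N\kappa^{-8i-4}$ times a factor that tends to $1$ for fixed $i$. For large $N$ this factor lies in $[\frac13,3]$ throughout the range of Lemma \ref{lem central}. Consequently
\[
t_{j_N+i}/t_{j_N}=z_N^i\kappa^{-4i^2}+o(1)
\]
for fixed $i$, and this quotient is at most $(3\kappa^8)^{|i|}\kappa^{-4i^2}$ throughout that range. Outside the range, $2jn\le3N^2/16$, so by \eqref{eq crude} the remaining $r_{N,j}$ sum to $o(t_{j_N})$. Dominated convergence gives
\[
|g_N'(0)|=t_{j_N}\big(|\vartheta(z_N)|+o(1)\big),\qquad \vartheta(z)=\sum_{i\in\mathbb Z}(-z)^i\kappa^{-4i^2}.
\]
By Jacobi's triple product identity, with $q=\kappa^{-4}$,
\[
\vartheta(z)=\prod_{m\ge1}(1-q^{2m})(1-q^{2m-1}z)(1-q^{2m-1}z^{-1}).
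\]
So the only zero of $\vartheta$ in $[1,\kappa^8]$ is $\kappa^4$. On the other hand,
\[
\log_\kappa z_{N+1}-\log_\kappa z_N\equiv2+o(1)\pmod 8 .
\]
For large $N$, at least one of these two logarithms is at distance at least $\frac12$ from $4$. Hence $\max(|\vartheta(z_N)|,|\vartheta(z_{N+1})|)$ is bounded away from zero. This proves \eqref{eq slope}.

Let $x_N=e^{-N^{3/2}}$. Summing \eqref{eq crude} over $j$ and $p\ge1$ gives
\[
|g_N(x_N)-g_N'(0)x_N|\le x_N^2\,\kappa^{N^2/4+O(N\log N)}.
\]
Together with \eqref{eq slope}, this shows that $|g_N(x_N)|=\kappa^{N^2/4+o(N^2)}$ for infinitely many $N$. So the left side of \eqref{eq limsup} is at least $\frac14\log\kappa$.

Finally, for a formal series $\phi=\sum_{n\ge1}\phi_nc^n$, put $\Gamma(\phi)=\limsup n^{-2}\log^+|\phi_n|$. Suppose that $|\phi_n|\le Ce^{\gamma n^2}$ with $\gamma>0$, and that $\Theta$ is a convergent power series with $\Theta(0)=0$. The $n$th coefficient of $\Theta\circ\phi$ is then at most $C_2^ne^{\gamma n^2}$ in modulus, because $\sum n_i=n$ implies $\sum n_i^2\le n^2$. Thus $\Gamma(\Theta\circ\phi)\le\Gamma(\phi)$. Applying this to \eqref{eq w} with $\Theta=\Psi$ and with $\Theta=\Psi^{-1}$, we get $\Gamma(w)=\Gamma(D'(0))=\frac14\log\kappa$.
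\end{proof}

\section{Singularity analysis}\label{app sing}
It remains to prove the following input to Theorem \ref{thm cantor}.

\begin{proposition}\label{prop sing}
Let $\kappa>1$ and $R=7/(\kappa-1)$. For all sufficiently small $a>0$, the function $D$ is real analytic on $\{|x|>Ra\}$, but not on all of $\R$.
\end{proposition}

Put $L=\log(1/a)$ and
\[
S_\eta=\{z:|\im z|<\eta\},\qquad V_r=\{z:\re z-2|\im z|>r\}.
\]
The first assertion is contained in Lemma \ref{lem sector}. For the second, Lemma \ref{lem boot} shows that analyticity on $\R$ would force a bounded extension to a strip of width proportional to $\sqrt L$, and Lemma \ref{lem fourier} excludes such an extension.

\begin{lemma}\label{lem sector}
Let $0<a\le1/(4\kappa)$. Then $D$ extends holomorphically to $\pm V_{Ra}$ with $|D|\le2a$ and $|D'|\le\frac12$, and $F$ extends holomorphically to $V_{(R+6)a}$ with $|F|\le1$.
\end{lemma}
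\begin{proof}
On $V_0$ we have $|f(z)|\le f_0e^{-3|z|^2/10}$, and integration along rays gives $|\Psi|\le1$. Suppose that an iterate $\phi=\B^j0$ extends to $V_{Ra}$ with $|\phi|\le2a$ and $|\phi'|\le\frac12$. For $s\in V_{(R+6)a}$, the closed disc $|z-s|\le2a$ lies in $V_{Ra}$, and $z\mapsto s-\phi(z)$ is a contraction of this disc. Its fixed point extends $(\mathrm{id}+\phi)^{-1}$ holomorphically, with derivative at most $2$ in modulus.

By the choice of $R$, we have $\kappa x+t\in V_{(R+6)a}$ for $x\in V_{Ra}$ and $-a\le t\le a$. So \eqref{eq B2} extends $\B\phi$ to $V_{Ra}$, with $|\B\phi|\le2a$ and $|(\B\phi)'|\le4\kappa f_0a\le\frac12$. Montel's theorem passes these bounds to $D$, and the same inversion gives the extension of $F$. Oddness covers $-V_{Ra}$.
\end{proof}

\begin{lemma}\label{lem boot}
There is $\delta=\delta(\kappa)>0$ such that the following holds for all small $a>0$. If $D$ is real analytic on $\R$, then it extends holomorphically to $S_{\delta\sqrt L}$ with $|D|\le1$.
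\end{lemma}
\begin{proof}
Fix $1<\kappa_1<\kappa_2<\kappa_3<\kappa$. The two-constants theorem, applied to half-discs, gives $\theta\in(0,1)$ with the following property. Suppose that a holomorphic function is bounded by $M_1$ on a disc of radius $r$ with real center, and by $M_0\le M_1$ on its real diameter. Then it is bounded by $M_0^\theta M_1^{1-\theta}$ on the concentric disc of radius $\kappa_3r/\kappa$.

Fix an integer $N\ge3/\theta$ and let $\tilde F=\sum_{n<N}\psi_na^n$. By \eqref{eq FT}--\eqref{eq gN}, each $\psi_n$ is a polynomial in dilates of $\Psi$ and its derivatives. Hence $|\psi_n(z)|+|\psi_n'(z)|\le C_ne^{C_n(\im z)^2}$. We may therefore fix $\delta>0$ so small that, with $\Lambda=\kappa\delta\sqrt L$ and $a$ small,
\begin{equation}\label{eq delta}
\begin{gathered}
|\Psi|\le a^{-1}\quad\text{and}\quad|\tilde F-\Psi|+|\tilde F'-f|\le a^{3/4}\quad\text{on }S_\Lambda,\\
|f(z)|\ge a^{1/8}\quad\text{for }|z|\le6\Lambda .
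\end{gathered}
\end{equation}

Call $\eta>0$ \emph{admissible} if $D$ extends holomorphically to $S_\eta$ with $|D|,|D'|\le1$. If $D$ is real analytic, then some $\eta$ is admissible, by compactness, \eqref{eq w} and Lemma \ref{lem sector}. It suffices to show that $\kappa_1\eta$ is admissible whenever $\eta\le\delta\sqrt L$ is. All estimates below are uniform in such $\eta$, however small.

\emph{Step 1: extension of $F$.} Let $J=\lceil L/a\rceil$. Summing \eqref{eq diff} gives
\[
F(s)=F(s+2Ja)-\frac1\kappa\sum_{j=0}^{J-1}D'\Big(\frac{s+(2j+1)a}\kappa\Big).
\]
On the rectangle $|\re s|<L$, $|\im s|<\kappa\eta$, the point $s+2Ja$ lies in $V_{(R+6)a}$ when $a$ is small. So the right side extends $F$ to this rectangle with $|F|\le1+J$. The remainder $\Delta=F-\tilde F$ satisfies $|\Delta|\le a^{-2}$ there.

\emph{Step 2: improvement of the bound.} Consider the disc of radius $r=\kappa\eta\le\Lambda$ about a real point $s_0$ with $|s_0|\le4\Lambda$. Let $P$ be the Taylor polynomial of $\Delta$ at $s_0$ of degree $N-1$. By Proposition \ref{prop exp}, the derivatives of $\Delta$ up to order $N$ are $O(a^N)$ on $\R$. Thus $|P|+|P'|\le a$ on the disc, and $|\Delta-P|\le C(ar)^N$ on its real diameter. On the disc of radius $\kappa_3\eta$ we conclude that
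\[
|\Delta-P|\le C(ar)^{N\theta}a^{-2}\le Car^3 .
\]
Cauchy's estimate gives $|(\Delta-P)'|\le Car^2$ on the disc of radius $\kappa_2\eta$. Together with \eqref{eq delta}, this shows that
\[
|F-\Psi|+|F'-f|\le2a^{3/4}\quad\text{on }\ \mathcal R=\{|\re s|<4\Lambda,\ |\im s|<\kappa_2\eta\}.
\]

\emph{Step 3: extension of $v$.} Let $s\in\mathcal R$. On the disc $|z-s|\le a^{1/2}$ we have $f(z)=(1+o(1))f(s)$ as $a\to0$. Also $|F(s)-\Psi(s)|=o(a^{1/2}|f(s)|)$. By Rouch\'e's theorem, comparing with $f(s)(z-s)$, the equation $\Psi(z)=F(s)$ has exactly one root in this disc. That root extends $v$ holomorphically to $\mathcal R$, and
\[
|v(s)-s|\le a^{1/2},\qquad v'(s)=\frac{F'(s)}{f(v(s))}=1+o(1).
\]
In particular $v$ is injective on the convex set $\mathcal R$.

\emph{Step 4: extension of $D$.} Let $z=x+iy$ with $|x|<3\Lambda$ and $|y|<\kappa_1\eta$. The closed disc with center $u(x)+iy$ and radius $(\kappa_2-\kappa_1)\eta$ lies in $\mathcal R$. The map $s\mapsto s-v(s)+z$ has derivative $o(1)$, and it moves the center by $o(1)|y|$ because $v(u(x))=x$. It is therefore a contraction of the disc, and $z\in v(\mathcal R)$. So $v^{-1}-\mathrm{id}$ extends $D$ to all such $z$, with $|D|\le a^{1/2}$ and $D'=o(1)$.

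The part of $S_{\kappa_1\eta}$ with $|\re z|>\frac52\Lambda$ is covered by Lemma \ref{lem sector}. The extensions agree on the overlaps, which are rectangles meeting $\R$. Hence $\kappa_1\eta$ is admissible.
\end{proof}

\begin{lemma}\label{lem fourier}
Let $\delta>0$. For all small $a>0$, the function $D$ has no holomorphic extension to $S_{\delta\sqrt L}$ with $|D|\le1$.
\end{lemma}
\begin{proof}
For $\xi>0$, put $I_\phi(\xi)=\int_\R\phi(x)f(x)e^{i\xi x}dx$. Say that an entire function $\phi$ has growth $\tau$ if $|\phi(x+iy)|\le C(1+|y|)^Ce^{\tau y^2/2}$ for some $C$. For such $\phi$, moving the contour to $\im z=\xi/(1+\tau)$ gives
\[
\log|I_\phi(\xi)|\le-\frac{\xi^2}{2(1+\tau)}+o(\xi^2)\qquad(\xi\to\infty).
\]
Each function $\Psi^{(m)}(\alpha\,\cdot)$ with $\alpha>0$ has growth $\alpha^2$, and growths add under products.

By \eqref{eq FT} and \eqref{eq DT}, $[b^{2j}]D_T$ is a linear combination of products $\prod_{\nu\in T}\Psi^{(m_\nu)}(\kappa^{|\nu|}x)$. Hence \eqref{eq gN} and \eqref{eq depth} show that
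\[
g_n(x)=(-1)^{n-1}2^nf_0^{n-1}\,\Psi(\kappa^nx)\,e^{-\tau_{n-1}x^2/2}+\phi_n(x),
\]
where $\phi_n$ has growth smaller than $\tau_n$. Using $\Psi(\alpha x)=\int_0^\alpha xf(tx)\,dt$, we compute, for $\alpha,\gamma>0$,
\[
\int_\R\Psi(\alpha x)e^{-\gamma x^2/2+i\xi x}dx=i\xi\int_0^\alpha(\gamma+t^2)^{-3/2}\exp\Big(-\frac{\xi^2}{2(\gamma+t^2)}\Big)dt .
\]
The last integrand is positive. Taking $\alpha=\kappa^n$ and $\gamma=1+\tau_{n-1}$, we find for each fixed $n$ that
\[
\log|I_{g_n}(\xi)|=-\frac{\xi^2}{2(1+\tau_n)}+o(\xi^2).
\]

Now let $\xi=\omega\sqrt L$, with $\omega$ fixed. As $a\to0$,
\[
|a^nI_{g_n}(\xi)|=a^{e_n(\omega)+o(1)},\qquad e_n(\omega)=n+\frac{\omega^2}{2(1+\tau_n)}.
\]
Since $\tau_n\ge\kappa^{2n}$, the minimum $e(\omega)=\min_{n\ge1}e_n(\omega)$ is $O(\log\omega)$ as $\omega\to\infty$. It is attained at a single $n$ for all but countably many $\omega$. Fix such an $\omega$, large enough that
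\[
e(\omega)<\delta\omega-\delta^2/2 .
\]
Truncating the expansion of Proposition \ref{prop exp} at a fixed order above $e(\omega)$ gives
\[
|I_D(\xi)|=a^{e(\omega)+o(1)}.
\]
If $D$ had the stated extension, moving the contour toward $\im z=\delta\sqrt L$ would give $|I_D(\xi)|\le a^{\delta\omega-\delta^2/2}$. For small $a$ the two estimates are incompatible. This proves the lemma, and with it Proposition \ref{prop sing}.
\end{proof}

\end{document}
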